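# Quadratic Form-type Tests Are Essentially Complete for Functional Matched Pairs with Missingness in a Single Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for equal mean functions in incomplete matched pairs are usually built from quadratic forms. With few subjects and fine grids the covariance cannot be estimated, and it is then unclear whether quadratic forms are the right statistics at all. We show that they are, for Gaussian curves and Gaussian-weighted average power against local alternatives. Every test can be replaced by a quadratic form-type test whose weights are learned from residuals. Simultaneously over the covariance matrices, the replacement has no larger size and loses at most $\varepsilon$ in power. It needs a number of additional subjects that does not depend on the sample sizes, the grid or the original test.

For diffuse alternatives, this reduces optimal testing to a matrix estimation problem. In particular, the power available with known covariance is attainable exactly when the oracle weight matrix can be learned. We solve the estimation problem in two high-dimensional settings where the oracle weights cannot be learned in general. This gives explicit tests that are asymptotically optimal among all competitors, quadratic or not.

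**Keywords:** Complete Class, High-Dimensional Data, Missing Data, Power Envelope, Weighted Average Power.

## 1 Introduction and Motivation

In many studies, a curve is recorded for every subject at baseline, but only for some subjects at follow-up. For scalar outcomes, inference in this design goes back to Anderson (1957) and Little (1976). Amro et al. (2021) combined two estimators of the mean difference in Wald-type, ANOVA-type and modified ANOVA-type quadratic forms. Baumeister et al. (2026) extended these statistics to functional data, proved bootstrap validity, and compared six resulting tests by simulation. Such a comparison leaves two questions open. Which weights are best? And could a test of an entirely different form do better than every quadratic form?

If the covariance is known and alternatives are weighted by a Gaussian distribution, the Neyman–Pearson lemma answers both questions. If it is unknown and high-dimensional, Bayes tests compare mixtures of Gaussian distributions, and their statistics need not be quadratic.

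The existing theory does not cover this situation. Classical sharp minimax results take the noise covariance as known (Ingster & Suslina, 2003). High-dimensional tests fix the weights (Chen & Qin, 2010) or optimize them within a ridge family (Li et al., 2020). Semi-supervised methods use incomplete observations through fitted regressions (Kim et al., 2024; Lee et al., 2026), and reach oracle efficiency when the fit is consistent. The complete classes of Birnbaum (1955) and Matthes and Truax (1967) consist of tests with convex acceptance regions or sections, and do not single out quadratic forms.

We prove that quadratic forms suffice, whether or not the covariance can be estimated. The result is non-asymptotic and needs no structural model for the covariance. The closest earlier result known to us is due to Klaassen (1987), who showed that an asymptotically linear estimator yields a consistent estimator of its influence function. Our theorem concerns arbitrary tests, with no regularity or efficiency requirement, and is uniform in the dimension.

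The main new tool is an estimator of the mean Hessian of a test. Its error depends neither on the dimension nor on the smoothness of the test. Mean Hessians are familiar from Li (1992). We insert the estimator into a boosting argument of the kind used by Trevisan et al. (2009).

Section 2 sets up the model, and Section 3 contains the completeness theorem and its consequences for power. Section 4 determines optimal weights, and Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2 A Gaussian Model for Incomplete Functional Pairs

The curves are observed at $p$ grid points. Let $X,Y\in\mathbb R^p$ be the jointly Gaussian baseline and follow-up curves, and put

$$D=Y-X,\qquad \delta=\mathrm E D,\qquad \Gamma=\operatorname{Cov}\begin{pmatrix}D\\X\end{pmatrix}=\begin{pmatrix}S&C\\C^\top&G\end{pmatrix}.$$

We observe $n_1\ge1$ complete pairs and $n_2\ge1$ further baseline curves. Subjects are independent, and follow-up curves are missing completely at random. Write $n=n_1+n_2$ and $\kappa=n_2/n$. The hypothesis is $\mathcal H_0:\delta=0$.

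With superscripts $(c)$ and $(m)$ for the complete and incomplete parts, define

$$d=\sqrt{n_1}\,\bar D^{(c)},\qquad w=\sqrt{n_1\kappa}\,\big(\bar X^{(c)}-\bar X^{(m)}\big).$$

Then

$$v=\begin{pmatrix}d\\w\end{pmatrix}\sim N\left(\begin{pmatrix}\sqrt{n_1}\,\delta\\0\end{pmatrix},\Omega\right),\qquad \Omega=\begin{pmatrix}S&\sqrt\kappa\,C\\ \sqrt\kappa\,C^\top&G\end{pmatrix}.$$

The vector $v$ is an invertible linear transform of the two estimators used by Baumeister et al. (2026).

Helmert transformations within the two parts give $n_1-1$ vectors with law $N(0,\Gamma)$ and $n_2-1$ vectors with law $N(0,G)$. They are independent of each other and of $v$. We call them *residuals* and collect them in $\mathcal R$.

Throughout, a *test* is any possibly randomized test that is unchanged when the same function is added to all curves. Equivalently, it is a function $\varphi(v,\mathcal R)$ with values in $[0,1]$.

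A complete residual $(\tilde D,\tilde X)$ and an incomplete residual $\tilde X'$ combine to a *null copy*

$$u=\big(\tilde D,\ \sqrt\kappa\,\tilde X+\sqrt{1-\kappa}\,\tilde X'\big)\sim N(0,\Omega).$$

Its law does not depend on $\delta$.

We compare tests by size and weighted average power. Fix a positive semidefinite $p\times p$ matrix $\Pi$. Let $\alpha_\varphi(\Gamma)$ be the rejection probability at $\delta=0$, and let $\beta_\varphi(\Gamma)$ be the rejection probability averaged over $\sqrt{n_1}\,\delta\sim N(0,\Pi)$. Under this average, $v\sim N(0,\Omega+\bar\Pi)$, where $\bar\Pi=\operatorname{diag}(\Pi,0)$. The standardized signal is

$$P=\Omega^{-1/2}\bar\Pi\,\Omega^{-1/2}.$$

We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and spectral norms, and $\langle A,M\rangle=\operatorname{tr}(A^\top M)$.

**Assumptions.**

- **(A1)** $\Gamma\succeq cI$ for a given $c>0$, which may depend on $n$ and $p$.
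- **(A2)** $\|P\|_F\le K$ for a fixed constant $K$.
- **(A3)** $\|P\|_{op}\le\varepsilon_n$ for a given sequence $\varepsilon_n\to0$.

Assumption (A1) implies $\Omega\succeq cI$, since $\Omega$ is a convex combination of $\Gamma$ and $\operatorname{diag}(S,G)$. Assumption (A2) says that the alternatives are local: without it, a test knowing $\Gamma$ could separate the hypotheses arbitrarily well. Assumption (A3) says that the signal is diffuse, that is, spread over many directions. The main theorem does not need it.

## 3 Statistical Methodology

A *weight rule* $\hat\Lambda$ is a symmetric $2p\times2p$ matrix computed from residuals and possibly auxiliary randomness. On a grid, the three integral-type statistics of Baumeister et al. (2026) have the form $v^\top\hat\Lambda v$ for positive semidefinite weight rules.

A *quadratic test* consists of a weight rule, a level $\hat\alpha\in[0,1]$ also computed from residuals, and $r$ reference copies $u_1,\dots,u_r$ independent of both. Rank $v^\top\hat\Lambda v$ from above among

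$$v^\top\hat\Lambda v,\quad u_1^\top\hat\Lambda u_1,\ \dots,\ u_r^\top\hat\Lambda u_r,$$

breaking ties at random. The test rejects if this rank is at most $(r+1)\hat\alpha$. By exchangeability, its size is at most $\mathrm E\hat\alpha$ for every $\Gamma$.

### 3.1 Completeness of quadratic tests

**Theorem 1.** *For all $\varepsilon,K>0$ there is an integer $k=k(\varepsilon,K)$ with the following property. Let $n_1,n_2,p,c$ and $\Pi$ be arbitrary, and let $\varphi$ be any test. Then there is a quadratic test $\psi$, using $k$ additional complete pairs and $k$ additional baseline curves, such that*

$$\alpha_\psi(\Gamma)\le\alpha_\varphi(\Gamma)\qquad\text{and}\qquad\beta_\psi(\Gamma)\ge\beta_\varphi(\Gamma)-\varepsilon$$

*for all $\Gamma$ satisfying (A1) and (A2).*

The test $\psi$ does not depend on $\Gamma$, and the additional subjects only supply null copies. The test $\varphi$ may, for example, be a supremum-type test, a multiple imputation procedure or a Bayes test for an arbitrary prior on the covariance. If $\varphi$ exploits smoothness or sparsity of $\Gamma$, then $\psi$ inherits the resulting power.

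Algorithm 1 outlines the construction. It cannot learn $P$. Instead, it finds a surrogate $M$ that the relevant tests do not distinguish from $P$, and applies the Neyman–Pearson lemma to the surrogate.

**Algorithm 1.** From an arbitrary test to a quadratic test.

1. Let $\hat\alpha$ be the average of $\varphi(u,\mathcal R)$ over fresh null copies. Set $M=0$.
2. Form a quadratic test $h$ approximating the most powerful level-$\hat\alpha$ test of covariance $I$ against $I+M$ for $\Omega^{-1/2}v$.
3. Estimate four directions: $-M$, $-M^3$, and the mean Hessians of $\varphi$ and $1-h$ along the segment from $M$ to $P$.
4. If one of them has a substantially positive inner product with $P-M$, move $M$ in that direction and return to Step 2.
5. Otherwise, output the last quadratic test with fresh reference copies.

Appendix A.2 shows how to perform these steps without knowing $\Omega$.

### 3.2 Power against diffuse alternatives

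For a weight matrix $\Lambda$, define

$$Q(\Lambda)=\operatorname{tr}(\Lambda\Omega\Lambda\Omega),\qquad e(\Lambda)=\frac{\operatorname{tr}(\Lambda\bar\Pi)}{\sqrt{2Q(\Lambda)}},\qquad e(0)=0.$$

We call $e(\Lambda)$ the *efficacy*. Put $T(a,x)=\Phi(\Phi^{-1}(a)+x)$. In the asymptotic statements, $p$, $\Pi$ and $\Gamma$ may depend on $n$, and $k_n\to\infty$ arbitrarily slowly.

**Theorem 2.** *The following statements hold uniformly under (A1)–(A3).*

1. *Suppose that $r\to\infty$ and that $W=\Omega^{1/2}\hat\Lambda\Omega^{1/2}$ satisfies $\|W\|_{op}/\|W\|_F\to0$ in probability. Then the quadratic test has power $\mathrm E\,T(\hat\alpha,e(\hat\Lambda))+o(1)$.*
2. *For every sequence of tests $\varphi$ there is a weight rule, using $k_n$ additional subjects of each kind, with $e(\hat\Lambda)\ge0$ and*
$$\beta_\varphi(\Gamma)\le\mathrm E\,T\big(\alpha_0,e(\hat\Lambda)\big)+o(1).$$
*Here $\alpha_0$ is the conditional size of $\varphi$ given $\mathcal R$.*
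3. *Let $\Gamma$ be drawn from a prior under which (A1)–(A3) hold with probability tending to one. Suppose that every such weight rule satisfies $e(\hat\Lambda)\le\bar e_n+o_p(1)$ for a bounded sequence $\bar e_n\ge0$. Then every test with average size at most $\alpha+o(1)$ has average power at most $T(\alpha,\bar e_n)+o(1)$.*

The largest possible efficacy is $e_0=\|P\|_F/\sqrt2$, attained by the oracle weight $\Psi=\Omega^{-1}\bar\Pi\Omega^{-1}$. The ratio $e(\Lambda)/e_0$ is the cosine of the angle between $\Lambda$ and $\Psi$ in the inner product associated with $Q$. With known covariance, the optimal power is $T(\alpha,e_0)+o(1)$.

**Corollary 3.** *Let $\alpha\in(0,1)$. Let $\mathcal C_n$ be any classes of covariance matrices satisfying (A1)–(A3), on which $e_0$ is bounded away from zero. The following statements are equivalent, up to $k_n$ additional subjects of each kind in either direction.*

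1. *Some test has size at most $\alpha+o(1)$ and power at least $T(\alpha,e_0)-o(1)$, uniformly on $\mathcal C_n$.*
2. *For some weight rule, the angle between $\hat\Lambda$ and $\Psi$ tends to zero in probability, uniformly on $\mathcal C_n$.*

## 4 Optimal Weights on Fine Grids

In this section, $p\to\infty$ and $\Pi=\theta\sqrt{2/p}\,I$ with $\theta>0$ fixed. Thus $n_1\|\delta\|^2$ concentrates at $\theta\sqrt{2p}$, and

$$e(\Lambda)=\frac{\theta\operatorname{tr}\Lambda_{dd}}{\sqrt{p\,Q(\Lambda)}},$$

where $\Lambda_{dd}$ is the upper left block of $\Lambda$.

Positive semidefinite weights are generally suboptimal. Subtracting $b\|w\|^2$ from $v^\top\Lambda v$ leaves the numerator of the efficacy unchanged. With $N=\operatorname{Cov}(v,w)$, the best choice of $b$ lowers $Q(\Lambda)$ by

$$\{\operatorname{tr}(N^\top\Lambda N)\}^2/\|G\|_F^2 .$$

If $\Lambda\succeq0$, this vanishes only when $\Lambda N=0$. That happens only when the statistic is a function of the true regression residual $d-\sqrt\kappa\,CG^{-1}w$.

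### 4.1 Many more grid points than subjects

Let $\Gamma^U$ be the covariance of $(UD,UX)$ for $U\in SO(p)$. A worst case over $U$ expresses that the principal directions of the curves are unknown. Define

$$\Lambda_{a,b}=\begin{pmatrix}I&aI\\aI&bI\end{pmatrix},\qquad V=\min_{a,b}Q(\Lambda_{a,b}).$$

The value $V$ is the same for all $\Gamma^U$. Let $(\hat a,\hat b)$ minimize $\sum_{i\le r}(u_i^\top\Lambda_{a,b}u_i')^2$ over $2r$ null copies, where $r\to\infty$ and $3r<\min(n_1,n_2)$.

**Theorem 4.** *Suppose that $cI\preceq\Gamma\preceq c^{-1}I$ for fixed $c$, that $\min(n_1,n_2)\to\infty$, and that $n/p\to0$. Every test with $\sup_U\alpha_\varphi(\Gamma^U)\le\alpha+o(1)$ satisfies*

$$\inf_U\beta_\varphi(\Gamma^U)\le T\big(\alpha,\theta\sqrt{p/V}\big)+o(1).$$

*The quadratic test with weight $\Lambda_{\hat a,\hat b}$, level $\alpha$ and $r$ further copies as references attains this bound for every $U$.*

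Regressing inner products on other inner products also underlies partial distance covariance (Székely & Rizzo, 2014). Related variance reductions for quadratic functionals appear in Livne et al. (2022). Theorem 4 shows that two such coefficients suffice for optimality among all tests.

### 4.2 Comparable numbers of grid points and subjects

When $n_1$ and $p$ are comparable, the regression can be learned in part. Consider

$$\operatorname{Cov}X=I,\qquad D=\delta+B(X-\mathrm EX)+\sigma Z,\qquad Z\sim N(0,I),$$

with $Z$ independent of $X$. The entries of $B$ are independent $N(0,\tau^2/p)$ variables, and $\sigma,\tau>0$ are given. This is a multivariate version of the random-effects model studied by Dobriban and Wager (2018).

Reserve $r\to\infty$ reference copies, with $r=o(n_1)$. Stack the other complete residuals as the rows of $\mathbf D$ and $\mathbf X$, and put

$$\Sigma=\Big(\frac p{\tau^2}I+\frac1{\sigma^2}\mathbf X^\top\mathbf X\Big)^{-1},\qquad \hat B=\frac1{\sigma^2}\mathbf D^\top\mathbf X\,\Sigma. \tag{1}$$

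**Theorem 5.** *Suppose that $n_1/p\to\gamma\in(0,\infty)$ and $n_2/n_1\to\infty$. Let $t>0$ solve*

$$\frac1t=\frac1{\tau^2}+\frac\gamma{\sigma^2+t}.$$

*On average over $B$, every test with size at most $\alpha+o(1)$ has power at most*

$$T\Big(\alpha,\frac\theta{\sigma^2+t}\Big)+o(1).$$

*This bound is attained by the level-$\alpha$ quadratic test with statistic*

$$\|d-\hat Bw\|^2-p\,w^\top\Sigma w. \tag{2}$$

The first term in (2) is a ridge regression adjustment. The second removes the noise that the baseline imbalance is expected to leave after this adjustment.

For example, $\sigma^2=1$, $\tau^2=3$ and $\gamma=1/2$ give $t=2$. With $\theta=7.5$ and $\alpha=0.05$, the limiting values are as follows.

| Statistic | Efficacy | Power |
|---|---|---|
| Complete pairs only, $\lVert d\rVert^2$ | $\theta/5$ | 0.44 |
| Ridge adjustment, $\lVert d-\hat Bw\rVert^2$ | at most $\theta/\sqrt{13}$ | at most 0.67 |
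| Statistic (2), optimal among all tests | $\theta/3$ | 0.80 |

## 5 Conclusions

For Gaussian curves and Gaussian-weighted local alternatives, restricting attention to quadratic forms costs an arbitrarily small amount of power and a bounded number of subjects. The choice of weights, in contrast, can matter substantially, and the best weights may be indefinite.

The proof of Theorem 1 uses the design only to produce null copies. It therefore also covers other Gaussian designs in which residuals supply such copies, including the complete-data one-sample and heteroscedastic two-sample problems.

Three limitations remain. First, domination concerns average power for a given $\Pi$, so supremum-type tests may still be preferable against sparse alternatives. Second, the bound $k(\varepsilon,K)$ from our proof is large, and Algorithm 1 is a theoretical device, although the tests in Section 4 are easy to compute. Third, non-Gaussian curves and data missing at random are not covered.

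## A Proofs and Mathematical Theory

### A.1 Estimating the Mean Hessian of a Test

**Lemma 6.** *Let $h:\mathbb R^m\to[0,1]$ be smooth with bounded derivatives. Let $u_1,\dots,u_k$ be independent $N(0,\Sigma)$ vectors, where $\Sigma\succ0$ and $k\ge6$. Put*

$$H=\mathrm E\nabla^2h(u_1),\qquad \hat H=\int\nabla^2h\Big(\sum_{i=1}^ka_iu_i\Big)\,da,$$

*where $da$ is the uniform distribution on the unit sphere of $\mathbb R^k$. Then*

$$\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2\le\frac12,\qquad \mathrm E\|\Sigma^{1/2}(\hat H-H)\Sigma^{1/2}\|_F^2\le\frac3k.$$

*Proof.* After a linear change of variables, we may take $\Sigma=I$. Let $h=\sum_jh_j$ be the Hermite expansion by degree, so that $\sum_{j\ge1}\mathrm Eh_j^2=\operatorname{Var}h\le1/4$. The component of degree $j$ of $\nabla^2h$ is $\nabla^2h_{j+2}$, and

$$\mathrm E\|\nabla^2h_{j+2}\|_F^2=(j+2)(j+1)\,\mathrm Eh_{j+2}^2 .$$

The case $j=0$ gives the first bound.

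For unit vectors $a,a'$, the vectors $\sum a_iu_i$ and $\sum a_i'u_i$ are standard normal with correlation $\rho=a^\top a'$. Taking $a,a'$ independent and uniform, Mehler's formula gives

$$\mathrm E\|\hat H-H\|_F^2=\sum_{j\ge1}(j+2)(j+1)\,\mathrm E\rho^j\;\mathrm Eh_{j+2}^2 .$$

The odd moments of $\rho$ vanish. The even moments satisfy $\mathrm E\rho^2=1/k$ and $\mathrm E\rho^{2i+2}/\mathrm E\rho^{2i}=(2i+1)/(k+2i)$. Hence $b_i=(2i+2)(2i+1)\mathrm E\rho^{2i}$ satisfies

$$b_1=\frac{12}k,\qquad \frac{b_{i+1}}{b_i}=\frac{(i+2)(2i+3)}{(i+1)(k+2i)}\le1\quad\text{for }k\ge6.$$

The sum is therefore at most $(12/k)\operatorname{Var}h\le3/k$. ∎

### A.2 What Can Be Learned from Null Copies

Assume (A1) and (A2). The letter $L$ denotes constants depending only on $K$. Write $N_M=N(0,I+M)$, and let $F_h(M)=\mathrm Eh(\Omega^{1/2}z)$ for $z\sim N_M$. The hypothesis corresponds to $M=0$ and the averaged alternative to $M=P$.

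Let $\ell_M=dN_M/dN_0$ and $\varrho=1/(4K+2)$. For $M,M'\succeq-\frac34I$ with Frobenius norms at most $2K+1$,

$$d_{TV}(N_M,N_{M'})\le L\|M-M'\|_F,\qquad \int\ell_M^{1+\varrho}\,dN_0\le L. \tag{3}$$

The first bound follows from Pinsker's inequality. For the second, each eigenvalue $x$ of $M$ contributes a factor $(1+x)^{-\varrho/2}(1-\varrho x)^{-1/2}\le\exp(Lx^2)$.

We argue conditionally on $\mathcal R$ and on everything computed so far.

- A matrix is *known* if it equals $\Omega^{1/2}\Lambda\Omega^{1/2}$ for an already computed $\Lambda$. Linear combinations of known matrices with computed coefficients are known.
- A matrix is *learnable* if, for every $\eta>0$, fresh null copies yield a known matrix within Frobenius distance $\eta$ of it, with probability at least $1-\eta$. Learnable numbers are defined in the same way.

The procedure must not depend on $\Gamma$. The number of copies may depend only on $\eta$ and $K$, and in part (b) below on the function $f$.

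**Lemma 7.** *Let $M$ be known and symmetric, with $\|M\|_F\le2K+1$.*

*(a) If $A$ is known and symmetric with $\|A\|_F\le L$, then $\langle A,P-M\rangle$ is learnable.*

*(b) Let $f(x)=xg(x)$, with $g$ continuous on a given compact interval containing the spectrum of $M$. Then $f(M)$ is learnable. This is uniform over families $g_t(x)$ that are jointly continuous in $x$ and $t\in[0,1]$.*

*(c) Suppose that $M\succeq-\frac12I$ and $\|M\|_F\le2K$. Let $h:\mathbb R^{2p}\to[0,1]$ be a given measurable function, and let $\eta>0$. A number of copies depending only on $\eta$ and $K$ yields a known symmetric $A$ such that, with probability at least $1-\eta$,*

$$\|A\|_F\le2,\qquad \big|F_h(P)-F_h(M)-\langle A,P-M\rangle\big|\le\eta .$$

*Proof.* (a) Let $\Lambda_A$ and $\Lambda_M$ be the computed matrices behind $A$ and $M$. The number $\langle A,P\rangle=\operatorname{tr}(\Lambda_A\bar\Pi)$ is available exactly. For independent copies $u,u'$, the product $(u^\top\Lambda_Au')(u^\top\Lambda_Mu')$ has mean $\langle A,M\rangle$ and second moment at most $9\|A\|_F^2\|M\|_F^2$. Averaging proves the claim.

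(b) Let $M_1,M_2$ be known, not necessarily symmetric, with computed matrices $\Lambda_1,\Lambda_2$. Let $\hat\Omega=k^{-1}\sum_{i\le k}u_iu_i^\top$ for fresh copies, and put $z_i=\Omega^{-1/2}u_i$. Computing $\Lambda_1\hat\Omega\Lambda_2$ makes the matrix $k^{-1}\sum_iM_1z_iz_i^\top M_2$ known. Its mean is $M_1M_2$, and its mean squared Frobenius error is at most

$$k^{-1}\,\mathrm E\|M_1z_1\|^2\|M_2^\top z_1\|^2\le3k^{-1}\|M_1\|_F^2\|M_2\|_F^2 .$$

By induction, every fixed power $M^j$ with $j\ge1$ is learnable. If a polynomial $\tilde g$ is uniformly within $\eta$ of $g$, then $\|f(M)-M\tilde g(M)\|_F\le\eta\|M\|_F$. The Weierstrass theorem, applied in $(t,x)$ for a family, proves the claim. Symmetrizing the final estimate does not increase its error.

(c) First convolve $h$ with $N(0,sI)$. By (A1), this changes $F_h(M)$ and $F_h(P)$ by at most $s\sqrt{2p}/c$. We may thus choose $s$ so that the change is negligible, and assume that $h$ is smooth with bounded derivatives. None of the bounds below depends on $s$.

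Put $M_t=(1-t)M+tP$ and $\Omega_t=\Omega^{1/2}(I+M_t)\Omega^{1/2}$. Let $H_t$ be the mean of $\nabla^2h$ under $N(0,\Omega_t)$, and let $A_t=\frac12\Omega^{1/2}H_t\Omega^{1/2}$. Differentiating the Gaussian density in its covariance gives

$$F_h(P)-F_h(M)=\Big\langle\int_0^1A_t\,dt,\;P-M\Big\rangle. \tag{4}$$

Since $\Omega\preceq2\Omega_t$, Lemma 6 gives $\|A_t\|_F\le1$. It also shows that $k$ independent draws from $N(0,\Omega_t)$ yield a known estimate of $A_t$ with mean squared error at most $3/k$.

We now simulate such draws from null copies. By (b), we can learn $I-\{I+(1-t)M\}^{-1}$, uniformly in $t$. Let $W=\Omega^{1/2}\Lambda\Omega^{1/2}$ be the estimate, and put $M'=(I-W)^{-1}-I$. If the estimate is accurate enough, $M'$ is as close to $(1-t)M$ as we wish, and (3) applies to it.

From $J$ fresh copies, select one with probability proportional to $\exp(u^\top\Lambda u/2)$. This weight is proportional to $\ell(\Omega^{-1/2}u)$, where $\ell=\ell_{M'}$. By Jensen's inequality, the standardized selected vector has $N_0$-density

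$$\mathrm E\,\frac{J\ell(z)}{\ell(z)+\sum_{i=2}^J\ell(z_i)}\ \ge\ \frac{J\ell(z)}{\ell(z)+J-1}.$$

Its total variation distance from $N_{M'}$ is therefore at most

$$\int\ell\,\min(1,\ell/J)\,dN_0\le LJ^{-\varrho}.$$

Add an independent $N(0,t\bar\Pi)$ vector to the selected copy. By (3), the result has law arbitrarily close to $N(0,\Omega_t)$ in total variation. Repeating this $k$ times shows that $A_t$ is learnable, uniformly in $t$.

Finally, the average of $A_t$ over $j$ independent uniform values of $t$ estimates $\int_0^1A_t\,dt$ with mean squared error at most $1/j$. The integral is thus learnable. The claim follows from (4) and $\|P-M\|_F\le3K$. ∎

### A.3 Proof of Theorem 1

Condition on $\mathcal R$, regard $\varphi$ as a function of $v$, and put $\alpha_0=F_\varphi(0)$. We may assume $\varepsilon<1$, and we set $\eta=\varepsilon/14$. Let $\hat\alpha$ be the average of $\varphi$ over fresh copies. It is unbiased for $\alpha_0$ and can be made arbitrarily accurate.

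We run a number of rounds bounded in terms of $\eta$ and $K$. We can therefore choose the numbers of copies, depending only on $\eta$ and $K$, so that all approximations below hold simultaneously with probability at least $1-\eta$. We work on that event.

**One round.** A round starts from a known symmetric $M$ with

$$M\succeq-\tfrac12I,\qquad \|M-P\|_F\le K. \tag{5}$$

In particular, $\|M\|_F\le2K$. The first round starts from $M=0$.

By Lemma 7(b) and (3), we can learn an approximation $W$ of $I-(I+M)^{-1}$ such that $M'=(I-W)^{-1}-I$ satisfies $d_{TV}(N_{M'},N_M)\le\eta$. Let $h^*$ be the most powerful size-$\alpha_0$ test of $N_0$ against $N_{M'}$. It rejects for large $z^\top Wz$; if $W=0$, we take $h^*\equiv\alpha_0$. The Neyman–Pearson lemma gives

$$F_\varphi(M)\le F_{h^*}(M)+2\eta. \tag{6}$$

Let $h$ be the quadratic test with the computed weight behind $W$, level $\hat\alpha$ and $r$ fresh references, viewed as a function of $v$. Put $j=\lfloor(r+1)\hat\alpha\rfloor$.

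If $W\ne0$, the rejection regions of $h$ and $h^*$ are nested, and the null probability of the former has mean $j/(r+1)$ and variance at most $1/(r+2)$. If $W=0$, then $h\equiv j/(r+1)$. In both cases, $h$ is arbitrarily close to $h^*$ in $L^1$ under the null, with high probability. By (3) and Hölder's inequality, we can ensure

$$|F_h(M)-F_{h^*}(M)|\le\eta,\qquad |F_h(P)-F_{h^*}(P)|\le\eta. \tag{7}$$

Next, obtain $A_1$ and $A_2$ by applying Lemma 7(c), with error at most $\eta$, to $\varphi$ and $1-h$. Put $A_3=-M$, and let $A_4$ approximate $-M^3$ within $\min(1,\eta/K)$. All four matrices have Frobenius norm at most $L_0=2+2K+8K^3$.

Estimate each $\langle A_i,P-M\rangle$ within $\eta$, using Lemma 7(a). Stop if all four estimates are at most $2\eta$.

**Progress.** If we do not stop, we have found a known $A$ with $\langle A,P-M\rangle\ge\eta$. Then $M^+=M+\eta L_0^{-2}A$ satisfies

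$$\|M^+-P\|_F^2\le\|M-P\|_F^2-\eta^2/L_0^2 .$$

Let $f(x)=\max(x,-1/4)$. The matrix $f(M^+)$ is the Frobenius projection of $M^+$ onto the convex set $\{M:M\succeq-\frac14I\}$, which contains $P$. It is therefore no farther from $P$ than $M^+$ is.

By Lemma 7(b), we can learn $f(M^+)$ so accurately that the estimate satisfies (5) and its squared distance from $P$ is at most $\|M-P\|_F^2-\eta^2/(2L_0^2)$. This estimate starts the next round. The procedure must then stop within $1+2K^2L_0^2/\eta^2$ rounds. Outside the good event, we stop it after that many rounds in any case.

**The final round.** At termination, $\langle A_i,P-M\rangle\le3\eta$ for all $i$. Consequently,

$$F_\varphi(P)\le F_\varphi(M)+4\eta,\qquad F_h(M)\le F_h(P)+4\eta, \tag{8}$$

$$\|M\|_F^2\le\langle M,P\rangle+3\eta,\qquad \operatorname{tr}M^4\le\langle M^3,P\rangle+4\eta. \tag{9}$$

Let $\psi$ use the last weight, the level $\hat\alpha$ and new references. As part of the good event, it satisfies (7) in place of $h$. Combining (6)–(8),

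$$\begin{aligned}F_\varphi(P)&\le F_\varphi(M)+4\eta\le F_{h^*}(M)+6\eta\le F_h(M)+7\eta\\&\le F_h(P)+11\eta\le F_\psi(P)+13\eta.\end{aligned}$$

The good event fails with probability at most $\eta$. Taking expectations gives $\beta_\varphi(\Gamma)\le\beta_\psi(\Gamma)+\varepsilon$.

The bound on the size does not use the good event. Under $\mathcal H_0$, the vector $v$ and the new references are exchangeable given the weight and $\hat\alpha$. Hence $\alpha_\psi(\Gamma)\le\mathrm E\hat\alpha=\alpha_\varphi(\Gamma)$.

Finally, $k$ additional subjects of each kind supply $k-1$ independent null copies, and the total number of copies depends only on $\varepsilon$ and $K$. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

The function $T$ is uniformly continuous on $[0,1]\times[-L,L]$ and nondecreasing in each argument. For $x>0$, it is strictly concave in its first argument.

**Part 1.** Condition on $\hat\Lambda$ and $\hat\alpha$. Each reference value is distributed as $z^\top Wz$ with $z$ standard normal, so it has mean $\operatorname{tr}W$ and variance $2\|W\|_F^2$. Under the alternative, the statistic is distributed as $z^\top W'z$, where $W'=(I+P)^{1/2}W(I+P)^{1/2}$.

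We have $\operatorname{tr}W'=\operatorname{tr}W+\langle W,P\rangle$. By (A3), both norms of $W'$ equal those of $W$ up to a factor $1+o(1)$. The Berry–Esseen theorem shows that, after standardization, the reference values are asymptotically $N(0,1)$ and the statistic is asymptotically $N(e(\hat\Lambda),1)$. Since $r\to\infty$, the conditional power is $T(\hat\alpha,e(\hat\Lambda))+o_p(1)$.

**Part 2.** Run the procedure of Section A.3 with $\eta=\eta_n\to0$ so slowly that $k_n$ subjects of each kind suffice. Let $\hat\Lambda$ be the computed matrix behind the final $M$, replaced by zero if $\operatorname{tr}(\hat\Lambda\bar\Pi)<0$. On the good event, (9) gives

$$\frac{\|M\|_F}{\sqrt2}\le e(\hat\Lambda)+\sqrt{2\eta_n},\qquad \|M\|_{op}^4\le8K^3\varepsilon_n+4\eta_n\to0.$$

By Lindeberg's theorem, $\log\ell_M$ is asymptotically normal with variance $\|M\|_F^2/2$. Its asymptotic mean is $-\|M\|_F^2/4$ under $N_0$ and $+\|M\|_F^2/4$ under $N_M$. The Neyman–Pearson lemma and (8) now yield

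$$F_\varphi(P)\le F_\varphi(M)+4\eta_n\le T\big(\alpha_0,\|M\|_F/\sqrt2\big)+o(1)\le T\big(\alpha_0,e(\hat\Lambda)\big)+o(1).$$

Taking expectations proves the claim.

**Part 3.** Integrate Part 2 over the prior, replace $e(\hat\Lambda)$ by $\bar e_n$, and apply Jensen's inequality in the first argument of $T$. ∎

**Proof of Corollary 3.** Assume statement 1, take the rule from Part 2, and consider any sequence $\Gamma_n\in\mathcal C_n$. Every subsequence has a further subsequence along which $e_0\to x_0>0$ and $(\alpha_0,e(\hat\Lambda))$ converges in distribution to some $(a,x)$. Here $\mathrm Ea\le\alpha$ and $x\le x_0$, so

$$T(\alpha,x_0)\le\mathrm E\,T(a,x)\le\mathrm E\,T(a,x_0)\le T(\mathrm Ea,x_0)\le T(\alpha,x_0).$$

Strict concavity and monotonicity force $a=\alpha$, and then $x=x_0$, almost surely. Thus $e(\hat\Lambda)/e_0\to1$ in probability, which is statement 2.

Conversely, statement 2 says that $W/\|W\|_F-P/\|P\|_F\to0$ in Frobenius norm, in probability. By (A3), $\|W\|_{op}/\|W\|_F\to0$ in probability. Part 1 with $\hat\alpha=\alpha$ gives statement 1. ∎

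### A.5 Proof of Theorem 4

Assumptions (A1)–(A3) hold. In this proof, $L$ depends only on $c$.

Let $\Lambda^*=\Lambda_{a^*,b^*}$ attain $V$, and put $M=\Omega\Lambda^*\Omega$. Since $c^2\|\Lambda\|_F^2\le Q(\Lambda)\le c^{-2}\|\Lambda\|_F^2$, we have $V\asymp p$ and $\|M\|_{op}\le L$. The normal equations for $a^*$ and $b^*$ show that the blocks of $M$ satisfy

$$\operatorname{tr}M_{dw}=\operatorname{tr}M_{ww}=0,\qquad \operatorname{tr}M_{dd}=V.$$

Draw $U$ from Haar measure on $SO(p)$, and let $M^U$ be $M$ conjugated by $\operatorname{diag}(U,U)$. For fixed symmetric $\Lambda$ with $\|\Lambda\|_F=1$, the function

$$g(\Lambda,U)=\operatorname{tr}(\Lambda M^U)-\frac Vp\operatorname{tr}\Lambda_{dd}$$

has mean zero and is $L$-Lipschitz in $U$. A centred $L$-Lipschitz function on $SO(p)$ has tails bounded by $2\exp\{-(p-2)x^2/(24L^2)\}$ (Meckes, 2019, Theorem 5.17).

Consider any weight rule with $k_n\le n$, normalized to Frobenius norm one whenever it is nonzero. Comparing the law of the residuals with the standard normal law bounds their mutual information with $U$ by $Lnp$. The Donsker–Varadhan inequality, used as in Xu and Raginsky (2017), gives

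$$\mathrm E|g(\hat\Lambda,U)|\le L\sqrt{(np+1)/p}=O(\sqrt n).$$

With $Q$ computed under $\Gamma^U$, the Cauchy–Schwarz inequality gives $\operatorname{tr}(\hat\Lambda M^U)\le\{Q(\hat\Lambda)V\}^{1/2}$. Since $Q(\hat\Lambda)\ge c^2$, it follows that

$$e(\hat\Lambda)\le\theta\sqrt{p/V}+O_p\big(\sqrt{n/p}\big).$$

Part 3 of Theorem 2 proves the upper bound on power.

For attainment, $(rp)^{-1}\sum_i(u_i^\top\Lambda_{a,b}u_i')^2$ is a quadratic form in $(1,a,b)$. Its coefficients have variance $O(1/r)$, and its mean $Q(\Lambda_{a,b})/p$ is uniformly positive definite. Hence $(\hat a,\hat b)-(a^*,b^*)\to0$ in probability. Part 1 of Theorem 2 applies. ∎

### A.6 Proof of Theorem 5

With probability tending to one, $\|B\|_{op}\le3\tau$. The spectrum of $\Gamma$ then lies in a fixed compact subset of $(0,\infty)$, so (A1)–(A3) hold. Since $\kappa\to1$, replacing $\Omega$ by $\Gamma$ changes $Q$ by a factor $1+o(1)$, uniformly in $\Lambda$. We make this replacement.

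Take $k_n=o(n_1)$, and form (1) from all complete residuals available to a given weight rule. Conditionally on the residuals, the rows of $\Delta=B-\hat B$ are independent $N(0,\Sigma)$ vectors, and $\|\Sigma\|_{op}\le\tau^2/p$. The Marchenko–Pastur theorem gives $\operatorname{tr}\Sigma\to t$ in probability; the equation for $t$ is the Stieltjes transform equation of that law.

Change coordinates from $(d,w)$ to $(d-\hat Bw,w)$. This maps weight rules to weight rules and preserves their upper left blocks. The covariance and the weight of statistic (2) become

$$\Omega'=\begin{pmatrix}S'&\Delta\\\Delta^\top&I\end{pmatrix},\qquad S'=\sigma^2I+\Delta\Delta^\top,\qquad \Lambda^*=\operatorname{diag}(I,-p\Sigma).$$

Thus

$$M=\Omega'\Lambda^*\Omega'=\begin{pmatrix}S'^2-p\Delta\Sigma\Delta^\top&S'\Delta-p\Delta\Sigma\\ (S'\Delta-p\Delta\Sigma)^\top&\Delta^\top\Delta-p\Sigma\end{pmatrix}.$$

All expectations below are conditional on the residuals. The off-diagonal blocks of $M$ are odd in $\Delta$ and have mean zero. So does the lower right block, because $\mathrm E\Delta^\top\Delta=p\Sigma$. Moreover,

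$$\mathrm E\Delta\Delta^\top=(\operatorname{tr}\Sigma)I,\qquad \mathrm E\Delta\Sigma\Delta^\top=(\operatorname{tr}\Sigma^2)I,$$

$$\mathrm E(\Delta\Delta^\top)^2=\{(\operatorname{tr}\Sigma)^2+(p+1)\operatorname{tr}\Sigma^2\}I.$$

Hence $\mathrm EM=\operatorname{diag}(s^2I,0)$, where

$$s^2=(\sigma^2+\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2\ \longrightarrow\ (\sigma^2+t)^2\quad\text{in probability}.$$

The gradient of $\operatorname{tr}(\Lambda M)$ with respect to $\Delta$ has Frobenius norm at most $L(1+\|\Delta\|_{op})^3\|\Lambda\|_F$, with $L$ depending on $\sigma$ and $\tau$. Also, $\mathrm E\|\Delta\|_{op}^6=O(1)$. The Gaussian Poincaré inequality therefore gives, for every weight rule,

$$\operatorname{tr}(\hat\Lambda M)=s^2\operatorname{tr}\hat\Lambda_{dd}+O_p\big(\|\hat\Lambda\|_F/\sqrt p\big). \tag{10}$$

Taking $\hat\Lambda=\Lambda^*$ yields $Q(\Lambda^*)=ps^2+O_p(1)$, and hence $e(\Lambda^*)=\theta/s+o_p(1)$.

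For a general rule, $\operatorname{tr}(\hat\Lambda M)\le\{Q(\hat\Lambda)Q(\Lambda^*)\}^{1/2}$. The smallest eigenvalue of $\Omega'$ is bounded away from zero in probability, so (10) implies $e(\hat\Lambda)\le\theta/s+o_p(1)$. Part 3 of Theorem 2 gives the upper bound on power. Part 1 gives attainment, since $\|\Lambda^*\|_{op}=O(1)$ and $\|\Lambda^*\|_F\ge\sqrt p$. ∎

The same moments give the other rows of the table in Section 4.2. For $\|d\|^2$, we have $Q/p\to(\sigma^2+\tau^2)^2+\tau^4$. For $\|d-\hat Bw\|^2$, we have

$$Q/p=(\sigma^2+t)^2+p\operatorname{tr}\Sigma^2+o_p(1)\ge(\sigma^2+t)^2+t^2+o_p(1).$$
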